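# The Price of Reusing a von Neumann Series: Exact Rate and Divergence of ISSA

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic second-order method ISSA keeps one running von Neumann estimate of the inverse Hessian and reuses it in every step. We determine the effect of this reuse on isotropic least squares. The almost sure long-run rate converges, as the dimension grows, to a constant read off from an explicit curve in the complex plane. With unit step, the method converges when the norm of the Hessian samples is below a sharp threshold $\gamma_c\in(0.37,0.387)$, and diverges above it. For samples of unit norm, every fixed step size diverges in high enough dimension. Independent copies of the same estimator converge in this setting for all step sizes up to one.

## 1 Introduction

Newton's method for a risk $F(x)=\mathbb E f(x,\xi)$, $x\in\mathbb R^d$, needs the inverse of the Hessian $H$. If $0\prec H\preceq I$, this inverse is the von Neumann series $\sum_{j\ge0}(I-H)^j$. Independent unbiased samples $X_t$ of $H$ turn the series into the recursion

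$$R_t=I+(I-X_t)R_{t-1}.\tag{1}$$

Its mean tends to $H^{-1}$, but $R_t$ itself keeps fluctuating and is not symmetric.

An algorithm can restart (1) at each step or keep it running. We ask whether these choices give the same convergence rate once the estimator has reached equilibrium.

### 1.1 ISSA algorithm and related work

LiSSA, by Agarwal, Bullins and Hazan [2], restarts the recursion. ISSA, by Mutný [1], keeps all earlier samples and adds $\tau$ new ones per step. The proof of linear convergence in [1, Theorem 1] averages over the estimator while holding the gradient fixed. This requires independence, whereas in ISSA both depend on the same samples. We know of no analysis of ISSA that accounts for the dependence.

Other methods also carry matrix estimates between steps, including randomized quasi-Newton inversion [3], Hessian averaging [4] and online Newton methods [5]. Their estimates converge to the true matrix. Lacotte and Pilanci [6] compare fixed and refreshed Hessian sketches, which are symmetric and either constant or independent. None of these settings covers (1).

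In probabilistic terms, (1) defines a matrix perpetuity. Limiting spectra are known for the symmetric equation $X\overset d=AXA^\top+B$ [7, 8], but ours is one-sided and non-normal. To locate its spectrum we use the Hamilton–Jacobi method of Driver, Hall and Kemp [9], and the analytic continuation argument of Hall and Ho [10].

### 1.2 Contributions

We find the exact rate of ISSA on isotropic least squares (Theorem 1), the stability threshold for the unit step (Theorem 2), and a regime in which no fixed step size works (Theorem 3). Thus the gap in the independence argument cannot be closed in general.

The number of iterations tends to infinity *before* the dimension does. The estimator is therefore renewed infinitely often and cannot be treated as a fixed matrix. The main work is to show that its limiting spectrum nevertheless determines the rate, from every starting point.

## 2 Algorithm

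For quadratic objectives, the two versions of ISSA in [1] coincide. We write $\eta$ for the step size, which is $1/c$ in [1].

> **Algorithm 1 (ISSA [1]).** Choose $\tau\in\mathbb N$, $\eta>0$ and $x^0\in\mathbb R^d$. Set $R_0=I$. For $k=1,2,\dots$:
>
> 1. Apply (1) for $t=(k-1)\tau+1,\dots,k\tau$.
> 2. Set $x^k=x^{k-1}-\eta R_{k\tau}\nabla F(x^{k-1})$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 1 (Isotropic least squares).** Let $0<\gamma\le1$ and $h=\gamma/d$. The samples are $X_t=\gamma u_tu_t^\top$, with $u_t$ independent and uniform on the unit sphere. The objective is $F(x)=F(x^*)+\frac h2\|x-x^*\|^2$.

This is linear regression with exact gradients and covariates $\sqrt\gamma\,u_t$. The samples are unbiased, $0\preceq X_t\preceq I$, and the condition number is one. Rescaling the objective changes $\gamma$.

### 3.2 Basic Properties

Take $x^*=0$, and put $M_t=hR_t$ and $A_t=I-\eta M_t$. Then

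$$M_t=hI+(I-\gamma u_tu_t^\top)M_{t-1},\qquad x^k=A_{k\tau}x^{k-1}.\tag{2}$$

The stationary law of $M_t$ is that of

$$M=h\sum_{j\ge0}\Pi_j,\qquad \Pi_j=(I-X_1)\cdots(I-X_j).$$

The following elementary computation serves as a benchmark.

**Lemma 1 (Without reuse).** If each step uses an independent copy of $M$, then

$$\mathbb E\|x^k\|^2=\Big((1-\eta)^2+\eta^2\,\frac{\gamma(1-1/d)}{2-\gamma}\Big)^k\|x^0\|^2 .$$

In particular, the iterates converge linearly whenever $0<\eta\le2-\gamma$.

With reuse, the rate depends on a curve.

**Definition 1 (Spectral curve).** For $w\in\mathbb C$, let $w_s$ solve $\dot w_s=-w_se^{\bar w_s}$ with $w_0=w$. Let $\mathcal B$ be the basin of attraction of $0$. On $\mathcal B\setminus\{0\}$ define

$$\psi(w)=\int_0^\infty e^{-(2-\gamma)s}\Big|\frac{e^{w_s}-1}{w_s}\Big|^2ds,\qquad Z(w)=\frac{e^w-1+\gamma}{w}.$$

Set

$$\Gamma_\gamma=\{Z(w):|w|^2\psi(w)=\gamma\},\qquad \rho(\gamma,\eta)=\max_{z\in\Gamma_\gamma}|1-\eta z|.$$

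Lemma 4 in the Appendix shows that $\Gamma_\gamma$ is a closed curve and is the outer boundary of the limiting spectrum of $M$.

### 3.3 Linear Convergence

**Theorem 1 (Exact rate).** Let Assumption 1 hold, and fix $\gamma,\eta,\tau$ and $\delta>0$. For all sufficiently large $d$ and every $x^0\ne x^*$, almost surely

$$\rho(\gamma,\eta)-\delta\le\liminf_{k\to\infty}\|x^k-x^*\|^{1/k}\le\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\rho(\gamma,\eta)+\delta .$$

For the unit step, which is the default in [1], a single real equation suffices.

**Theorem 2 (Sharp threshold).** Let $w_+$ be the unique positive solution of $w^2\psi(w)=\gamma$. Then

$$\rho(\gamma,1)=Z(w_+)-1 .$$

This is continuous and strictly increasing in $\gamma$. It equals one at a unique $\gamma_c$, and

$$0.37<\gamma_c\le2\log2-1<0.387 .$$

Moreover, $\rho(\gamma,1)\sim\sqrt{2\gamma}$ as $\gamma\to0$.

For small $\gamma$ and large $d$, the root-mean-square factor in Lemma 1 is asymptotic to $\sqrt{\gamma/2}$. Reuse therefore doubles the contraction factor.

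### 3.4 Divergence

**Theorem 3 (No step size works).** There are constants $\gamma_*<1$ and $b>0$ such that

$$\rho(\gamma,\eta)\ge1+b\eta\qquad\text{for all }\gamma\in[\gamma_*,1]\text{ and }\eta>0 .$$

For such $\gamma$, any fixed $\eta$ and $\tau$, and all large $d$, ISSA therefore diverges exponentially, almost surely, from every $x^0\ne x^*$.

The reason is that $\Gamma_\gamma$ meets the negative real axis. This happens although every factor $I-X_t$ is positive semidefinite and $\mathbb EM=I$.

## 4 Further Considerations

### 4.1 Damping the samples

Shortening the step and shrinking the samples have different effects. The step size leaves $\Gamma_\gamma$ unchanged, and so does any fixed $\tau$. Shrinking the samples contracts the curve to the point $1$. Under Assumption 1, rescaling to $\gamma\le0.37$ restores convergence with unit step in high dimension.

### 4.2 Scope

The results concern isotropic data sampled from the population. We do not treat finite data sets, general covariances, or parameters $\eta,\tau$ that vary with $d$. The dimension required in Theorem 1 is not quantified, so the theorem makes no prediction about the experiments in [1].

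## 5 Conclusion

With fresh von Neumann estimators, two moments determine the mean-square rate. With a reused estimator, the almost sure rate is determined by a non-normal spectrum, whose outer boundary we computed. Depending on the scale of the samples, reuse can double the contraction factor, destabilize the unit step, or destabilize every fixed step.

## Appendix

Constants $c,C>0$ do not depend on $d$. The trace $\operatorname{tr}$ is normalized, and "whp" means with probability tending to one as $d\to\infty$. For a matrix $M$ and a unit vector $u$, write

$$\tilde M=(I-\gamma uu^\top)M,\qquad M'=\tilde M+hI.$$

Let $A,\tilde A,A'$ denote $I-\eta M$, $I-\eta\tilde M$, $I-\eta M'$. Unless stated otherwise, $M$ is stationary and $u$ is independent and uniform, so $M'\overset d=M$.

We use the following case of strong asymptotic freeness [11, Section 4.2].

**Fact.** Take a normalized GOE matrix and finitely many coordinate projections that sum to $I$ and whose normalized ranks have positive limits. For any fixed self-adjoint polynomial in these matrices, the empirical spectral law converges in probability to a deterministic compactly supported law. Whp the spectrum lies in any given neighborhood of its support.

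### A. The stationary estimator

**Lemma 2.**

(a) $(\mathbb E\|M\|^d)^{1/d}\le C$. Hence $\mathbb P(\|M\|\ge L)\le e^{-d}$ for a constant $L$.

(b) If $f$ is 1-Lipschitz for the operator norm, then $\operatorname{Var}f(M)\le Cd^{-1}\log^2d$.

(c) For each $z\in\mathbb C$, the empirical spectral law of $(z-M)^*(z-M)$ converges in probability to a deterministic law $\nu_z$. The least eigenvalue converges in probability to $\min\operatorname{supp}\nu_z$.

(d) Fix $d$ and $n$. Along any arithmetic progression of times, the empirical law of $(M_t,u_{t+1},\dots,u_{t+n})$ converges weakly, almost surely, to the stationary law. The averages of $\log^2(2+\|M_t\|)$ converge almost surely to a limit at most $C$.

*Proof.* (a) By rotational invariance, for a unit vector $v$,

$$\mathbb E\|\Pi_jv\|^d=\Big(\mathbb E\big(1-\gamma(2-\gamma)(u^\top v)^2\big)^{d/2}\Big)^j\le e^{-cj}.$$

A $\frac12$-net of size $5^d$ gives $(\mathbb E\|\Pi_j\|^d)^{1/d}\le10e^{-cj/d}$. Summing proves (a). For $M^{(n)}=h\sum_{j\le n}\Pi_j$, it also gives

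$$(\mathbb E\|M-M^{(n)}\|^d)^{1/d}\le Ce^{-cn/d}.\tag{3}$$

(b) Applying $I-X_i$ to a vector $v$ lowers $\|v\|^2$ by at least $\gamma(u_i^\top v)^2$. Starting from a unit vector and applying successive factors, the squared inner products therefore sum to at most $1/\gamma$.

Differentiate $x^\top\Pi_jy$ in $u_1,\dots,u_j$, and use this bound from both ends together with Cauchy–Schwarz. It follows that $\Pi_j$ is 2-Lipschitz on the product of spheres. Thus $M^{(n)}$ is $2hn$-Lipschitz. Apply the Poincaré inequality on that product, whose constant is $1/(d-1)$, and (3) with $n=\lceil Cd\log d\rceil$.

(c) Let $n=\lfloor Td\rfloor$ with $T$ fixed. Let $U=[u_1,\dots,u_n]$, and let $J$ be the strictly upper triangular part of $U^\top U$. The vectors $y_j=\Pi_{j-1}u_j$ satisfy

$$y_j=u_j-\gamma\sum_{i<j}y_iu_i^\top u_j,\qquad \Pi_j=I-\gamma\sum_{i\le j}y_iu_i^\top.$$

As in the WY representation of Householder products, this yields

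$$M^{(n)}=h(n+1)I-\gamma U(I+\gamma J)^{-1}\Lambda U^\top,\qquad\Lambda=\operatorname{diag}\big(h(n+1-i)\big)_{i\le n}.$$

The symmetric part of $I+\gamma J$ is at least $I/2$, so its inverse has norm at most 2.

Write $u_i=g_i/\|g_i\|$ with $g_i\sim N(0,I/d)$. Then $\max_i|\|g_i\|-1|\to0$ in probability. Split the indices into a fixed number of nearly equal intervals of length at most $\delta d$. For unit vectors $x,y$ supported on one interval, the Hanson–Wright inequality gives

$$\mathbb P\Big(\Big|\sum_{i<j}x_iy_jg_i^\top g_j\Big|>t\Big)\le2e^{-cdt^2}\qquad(0<t\le1).$$

A net argument shows that whp all diagonal blocks of $J$ have norm at most $C\sqrt\delta$.

Let $G=[g_1,\dots,g_n]$, and let $P_i$ project onto the intervals. Then $J$ is within $C\sqrt\delta+o(1)$ of $\sum_{i<j}P_iG^\top GP_j$. In particular, $\|J\|$ is whp bounded. The inverse of $I+\gamma J$ is therefore uniformly approximable by polynomials in $J,J^\top$. Also, $\Lambda$ is within $O(\delta)$ of a linear combination of the $P_i$.

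Together with (3), this shows that whp $M$ is within any prescribed norm distance of a fixed polynomial in $G,G^\top,P_i$. Realize $G$ as a rescaled off-diagonal block of a GOE matrix. The Fact gives (c) for each approximant. By Weyl's inequality, a norm approximation controls all ordered singular values uniformly. The limiting quantile functions of the approximants are thus uniformly Cauchy, and both assertions pass to $M$.

(d) Drive a stationary chain with the same samples. Its difference from $M_t$ tends to zero almost surely, by the bound on products in (a). The stationary chain is a factor of an i.i.d. sequence, so the ergodic theorem applies along every progression. ∎

Let $\Omega$ be the unbounded component of $\{z:0\notin\operatorname{supp}\nu_z\}$. It is open, because $s_{\min}(z-M)$ is 1-Lipschitz in $z$. Define

$$S_d(z,\varepsilon)=\mathbb E\operatorname{tr}\log\big((z-M)^*(z-M)+\varepsilon\big),\qquad S(z,\varepsilon)=\int\log(t+\varepsilon)\,d\nu_z(t).$$

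For bounded $z$ and $0<\varepsilon\le2$, each derivative of $S_d$ is bounded by a constant times a power of $1/\varepsilon$. Hence $S_d\to S$ with all derivatives, locally uniformly for $\varepsilon>0$.

The function $S$ extends real-analytically to a neighborhood of $\Omega\times\{0\}$. Indeed, for $z_0\in\Omega$, the function $\operatorname{tr}\log((z'-M^\top)(z-M)+\varepsilon)$ is whp holomorphic and bounded on a fixed complex neighborhood of $(z,z',\varepsilon)=(z_0,\bar z_0,0)$. Vitali's theorem applies to its expectation on that event.

On $\Omega$ we have, with limits in probability,

$$g(z):=\partial_zS(z,0)=\lim\operatorname{tr}(z-M)^{-1},\qquad K(z):=\partial_\varepsilon S(z,0)=\lim\operatorname{tr}|z-M|^{-2}.$$

The function $g$ is holomorphic. Cauchy–Schwarz gives $|g'|\le K$. Expanding the resolvent at infinity gives

$$g=z^{-1}+O(|z|^{-2}),\qquad 1/K=|g|^{-2}+O(1).\tag{4}$$

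### B. The spectral curve

For $a\in\mathbb C$ and $p\in\mathbb R$, put

$$D=1-\gamma+\gamma za,\qquad\Delta=|D|^2+\gamma(2-\gamma)\varepsilon p+\gamma^2|z|^2\varepsilon p^2,$$

$$\mathcal H(z,\varepsilon,a,p)=\gamma^{-1}\big(e^{2\gamma\operatorname{Re}a}-\Delta\big).$$

**Lemma 3.** There is an absolute constant $\kappa\in(0,\frac12)$ with the following property. The function $\mathcal H(z,\varepsilon,\partial_zS_d,\partial_\varepsilon S_d)$ and its gradient in $(z,\varepsilon)$ tend to zero, uniformly for bounded $z$ and $d^{-\kappa}\le\varepsilon\le1$. In particular, $\mathcal H(z,\varepsilon,\partial_zS,\partial_\varepsilon S)=0$ for $0<\varepsilon\le1$.

*Proof.* Let $Y=z-M$, $\tilde Y=Y+\gamma uu^\top M$ and $Q=(Y^*Y+\varepsilon)^{-1}$. Put

$$a=\partial_zS_d=\mathbb E\operatorname{tr}QY^*,\qquad p=\partial_\varepsilon S_d=\mathbb E\operatorname{tr}Q.$$

The determinant formula for a rank-two update gives

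$$\Delta_u:=\frac{\det(\tilde Y^*\tilde Y+\varepsilon)}{\det(Y^*Y+\varepsilon)}=|1+\gamma u^\top MQY^*u|^2+\gamma^2(u^\top MQM^\top u)(1-u^\top YQY^*u).$$

The compressions of $YY^*$ and $\tilde Y\tilde Y^*$ to $u^\perp$ agree. By Cramer's rule,

$$u^\top(\tilde Y\tilde Y^*+\varepsilon)^{-1}u=\Delta_u^{-1}\,u^\top(YY^*+\varepsilon)^{-1}u.\tag{5}$$

In particular, $\Delta_u^{\pm1}\le1+(|z|+\|M\|)^2/\varepsilon$.

Since $M=z-Y$, the three quadratic forms in $\Delta_u$ have means

$$za-1+\varepsilon p,\qquad |z|^2p-2\operatorname{Re}(za)+1-\varepsilon p,\qquad1-\varepsilon p.$$

Substituting these means gives exactly $\Delta$. Lemma 2(a,b) and the bound $\operatorname{Var}(u^\top Bu)\le C\|B\|^2/d$ now give

$$\mathbb E|\Delta_u-\Delta|+\mathbb E\big|u^\top(YY^*+\varepsilon)^{-1}u-p\big|\le Cd^{-1/3}\varepsilon^{-C}.\tag{6}$$

All exponents of $\varepsilon$ in this proof are absolute. We have $\Delta\ge c\varepsilon$, and $\Delta_u\ge c\varepsilon$ when $\|M\|<L$. Thus a bound of the form (6) also holds for $|\mathbb E\log\Delta_u-\log\Delta|$.

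Since $\tilde Y=z+h-M'$, stationarity gives

$$\mathbb E\log\Delta_u=d\big(S_d(z+h,\varepsilon)-S_d(z,\varepsilon)\big)=2\gamma\operatorname{Re}a+O(d^{-1}\varepsilon^{-C}).$$

Hence $\mathcal E=2\gamma\operatorname{Re}a-\log\Delta$ is $O(d^{-1/3}\varepsilon^{-C})$. Its second derivatives are $O(\varepsilon^{-C})$. Forward differences of length $d^{-1/6}$ then give $\nabla\mathcal E=O(d^{-1/6}\varepsilon^{-C})$. Finally, $\mathcal H=\gamma^{-1}\Delta(e^{\mathcal E}-1)$, so any sufficiently small $\kappa$ works. ∎

We also take $\kappa$ small enough that (6) is $O(d^{-1/4})$ at $\varepsilon=d^{-\kappa}$.

The characteristic equations of $\mathcal H$ are

$$\begin{aligned}\dot z&=e^{2\gamma\operatorname{Re}a}-z\bar D,&\dot\varepsilon&=-\varepsilon(2-\gamma+2\gamma|z|^2p),\\ \dot a&=a\bar D+\gamma\bar z\varepsilon p^2,&\dot p&=(2-\gamma)p+\gamma|z|^2p^2.\end{aligned}\tag{7}$$

They preserve the relation $(a,p)=(\partial_zS,\partial_\varepsilon S)$ for $0<\varepsilon<1$, and also for $\varepsilon=0$ while $z\in\Omega$. In the variables $N=1/p$ and $\sigma=\varepsilon p^2$, the equation for $z$ is unchanged and

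$$\dot a=a\bar D+\gamma\bar z\sigma,\qquad\dot N=-(2-\gamma)N-\gamma|z|^2,\qquad\dot\sigma=(2-\gamma)\sigma.\tag{8}$$

This system is smooth across $N=0$.

**Lemma 4.** The set $\Gamma_\gamma$ is a continuous image of a circle, and $\partial\Omega=\Gamma_\gamma$.

Each nonconstant orbit in $\mathcal B$ contains exactly one solution of $|w|^2\psi(w)=\gamma$. On the side towards the origin, $|w|^2\psi(w)<\gamma$, $Z(w)\in\Omega$ and $\gamma g(Z(w))=w$. On the other side, $|w|^2\psi(w)>\gamma$.

*Proof.* At $\varepsilon=0$, Lemma 3 gives $|e^{\gamma g}|=|1-\gamma+\gamma zg|$ on $\Omega$. Both functions are holomorphic and tend to one at infinity. Therefore

$$e^{\gamma g}=1-\gamma+\gamma zg,\qquad\text{that is,}\qquad z=Z(\gamma g(z)).\tag{9}$$

Start (7) at $(z_0,0,g(z_0),K(z_0))$, with $z_0$ on a large circle $|z_0|=R$. By uniqueness, the solution satisfies

$$w=\gamma a,\qquad\dot w=we^{\bar w},\qquad z=Z(w),\qquad D=e^w.$$

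Let $[0,T)$ be the maximal interval on which it exists with $N>0$. On $\Omega$, the velocity is $\bar D(D-z)$, which is $-z+O(1)$ at infinity. It points inward on and outside the circle.

*Step 1: $z(t)\in\Omega$ for $t<T$.* This step follows the argument of [10]. Suppose $t_1<T$ is the first exit time. Let $\Psi(z,\varepsilon)$ be the position at time $t_1$ of the characteristic started from $(z,\varepsilon,\partial_zS,\partial_\varepsilon S)$. This map is real-analytic near $(z_0,0)$, and it multiplies $\varepsilon$ by a positive factor.

At $\varepsilon=0$, it is the composition of $\gamma g$, the flow of $w$, and $Z$. The first map is locally invertible by (9), and the second is a flow. For the third, when $t<t_1$,

$$\gamma|Z'(w(t))|=|g'(z(t))|^{-1}\ge N(t).$$

Thus $Z'(w(t_1))\ne0$, and $\Psi$ has a local analytic inverse.

The final momentum $p$, composed with $\Psi^{-1}$, now extends $\varepsilon\mapsto\int(x+\varepsilon)^{-1}d\nu_{z(t_1)}(x)$ real-analytically across zero. Stieltjes inversion gives $0\notin\operatorname{supp}\nu_{z(t_1)}$, a contradiction. It also follows that $|z(t)|\le R$ on $[0,T)$.

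*Step 2: $T<\infty$ and $N(T)=0$.* By (8), $\gamma\int_0^Te^t|z|^2dt\le N(0)$. Moreover,

$$\frac d{dt}\operatorname{Re}z\ge\tfrac12(|D|^2-|z|^2).$$

Multiplying by $e^{t/4}$ and integrating by parts gives

$$\int_0^{t'}e^{t/4}|D|^2dt\le2R+2e^{t'/4}|z(t')|+\int_0^{t'}e^{t/4}(|z|^2+|z|)\,dt.$$

The right side is bounded along a sequence $t'\uparrow T$. Cauchy–Schwarz yields $\int_0^T|D|\,dt<\infty$.

Since $\dot w/w=\bar D$, the variable $w$ has a finite nonzero limit at $T$. Then $|D|=|e^w|$ is bounded below, which forces $T<\infty$. The solution of (8) continues past $T$, so maximality gives $N(T)=0$.

*Step 3: the endpoints form $\partial\Omega$.* At a zero of $z$ we have $\dot z=|D|^2\ne0$. Hence $e^{(2-\gamma)t}N$ is strictly decreasing. It follows that $T$ is continuous in $z_0$, and the endpoints $z(T)$ form a closed curve. They lie outside $\Omega$, since $K=1/N$ blows up on approaching them.

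The part of $\Omega$ swept out by the flow from $\{|z|>R\}$ is open. By compactness, its closure adds only these endpoints. It is therefore all of the connected set $\Omega$, and the endpoints form $\partial\Omega$.

*Step 4: identification.* Along $\dot w=we^{\bar w}$, we have $\dot\psi=-(2-\gamma)\psi+|e^w-1|^2/|w|^2$. Thus $\hat N=\gamma^2|w|^{-2}-\gamma\psi(w)$ satisfies

$$\dot{\hat N}+(2-\gamma)\hat N=-\gamma\frac{|e^w-1+\gamma|^2}{|w|^2}=-\gamma|z|^2.$$

So $N-\hat N$ is a multiple of $e^{-(2-\gamma)t}$. By (4), it is bounded as $t\to-\infty$, and hence vanishes. Every nonconstant orbit in $\mathcal B$ arises in this construction, because $\gamma g$ maps $\{|z|>R\}$ onto a punctured neighborhood of zero. All the claims follow. ∎

The next lemma is a finite-dimensional form of the $\varepsilon^{-1/2}$ blow-up found for another model in [9].

**Lemma 5.** Fix $z_*\in\Gamma_\gamma$ and $\delta>0$. For all large $d$ there is a deterministic $z_d$, with $|z_d-z_*|<\delta$, such that with probability $1-O(d^{-1/4})$,

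$$u^\top\big((z_d-\tilde M)(z_d-\tilde M)^*+d^{-\kappa}\big)^{-1}u>c\,d^{\kappa/2}.\tag{10}$$

*Proof.* Take a characteristic from Lemma 4 that starts at $z_0$ and reaches $z_*$ at time $T$. Continue it by (8). Choose $T_-<T<T_+$ such that it stays within $\delta/2$ of $z_*$ on $[T_-,T_+]$. Along it, $N$ is positive on $[0,T_-]$ and negative at $T_+$.

Fix a small $\varepsilon_0>0$. Starting from $(z_0,\varepsilon_0)$, solve the first line of (7) with $(a,p)=(\partial_zS_d,\partial_\varepsilon S_d)$. Stop when $\varepsilon=d^{-\kappa}$. By the chain rule and Lemma 3, the second line of (7) holds up to $o(1)$. So does (8), as long as its variables stay bounded.

For small $\varepsilon_0$ and large $d$, Grönwall's inequality keeps $(z,a,N,\sigma)$ as close as we wish to the reference characteristic. Since $N=1/p>0$, the curve must stop before $T_+$. At that time $\sigma\ge\sigma(0)-o(1)\ge c$, so $p\ge cd^{\kappa/2}$. Then $N=o(1)$, so the stopping time exceeds $T_-$.

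Let $z_d$ be the final position. There $a$ is bounded, and hence so is $\Delta=e^{2\gamma\operatorname{Re}a}+o(1)$. Now apply (5), (6) and Markov's inequality. ∎

### C. Proof of Theorem 1

Write $\rho=\rho(\gamma,\eta)$ and fix $r>\rho$. By Lemma 4, the region $\mathcal R=\{z:|1-\eta z|\ge r\}$ lies in $\Omega$. Lemma 2, Chebyshev's inequality and a finite net show that, with probability $1-O(d^{-1/4})$,

$$\|M\|<L,\qquad\inf_{\mathcal R}s_{\min}(z-M)>c,\qquad\inf_{\mathcal R}s_{\min}(z-\tilde M)>c.\tag{11}$$

On this event, Cauchy's formula gives

$$\|A^j\|+\|\tilde A^j\|\le Cr^j\qquad(j\ge0).\tag{12}$$

**Upper bound.** Fix $\ell$. Run $\ell$ iterations from a stationary $M$, and put $B=\eta\gamma M$. Distinct new samples are asymptotically orthogonal. Thus, in probability and in operator norm,

$$A_{k\tau}=A+\sum_{i\le k\tau}u_iu_i^\top B+o(1)\qquad(k\le\ell).$$

Also $u_i^\top BA^nu_{i'}\to\delta_{ii'}\beta_n$, where $\beta_n=\lim\operatorname{tr}BA^n$. With $\zeta=1-\eta z$, equation (9) gives

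$$1-\sum_{n\ge0}\beta_n\zeta^{-n-1}=1+\gamma(zg(z)-1)=e^{\gamma g(z)}.$$

This function has no zeros on $|\zeta|\ge r$, including infinity. Its reciprocal therefore has Laurent coefficients of size $O(r^n)$.

For a unit vector $y_0$, put $y_k=A_{k\tau}y_{k-1}$, $c_{i,k}=u_i^\top By_k$ and $k_i=\lceil i/\tau\rceil-1$. Uniformly in $y_0$,

$$y_k=A^ky_0+\sum_{i\le k\tau}\sum_{j=k_i}^{k-1}c_{i,j}A^{k-1-j}u_i+o(1),$$

$$c_{i,k}=u_i^\top BA^ky_0+\sum_{j=k_i}^{k-1}\beta_{k-1-j}c_{i,j}+o(1)\qquad(k\ge k_i).$$

Inverting the convolution gives $|c_{i,k}|\le C(k+1)r^k+o(1)$. Consequently, whp,

$$\|A_{\ell\tau}\cdots A_\tau\|<C\ell^3r^\ell,$$

with $C$ independent of $\ell$.

This is an open condition. By Lemma 2(d), the consecutive blocks of the actual run that violate it have upper density $o(1)$, almost surely. By Cauchy–Schwarz and the last part of Lemma 2(d), they contribute at most $o(1)$ to the logarithmic growth rate. Hence

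$$\limsup_k\tfrac1k\log\|x^k\|\le\log r+\tfrac1\ell\log(C\ell^3)+o(1).$$

Choose $r$ close to $\rho$, then $\ell$ large, and then $d$ large.

**Lower bound.** We use a norm that looks a logarithmic number of steps ahead. The horizon is long enough for one new sample to excite the fastest directions, but short enough that the sample barely reduces the norm.

We may assume $\rho>0$. Fix $0<s<\rho$, and choose $s<r_-<\rho<r$ with $\log(r/r_-)\le\frac\kappa6\log(r/s)$. Put $m=\lfloor\frac34\log d/\log(r/s)\rfloor$. Then

$$(r/s)^m\asymp d^{3/4},\qquad(r/r_-)^m\le d^{\kappa/8}.\tag{13}$$

The connected set $\Gamma_\gamma$ contains a positive point, coming from the positive real orbit. Its nonzero points are therefore dense in it. So Lemma 5 lets us choose $z_d$ such that $\zeta=1-\eta z_d$ satisfies

$$r_-\le|\zeta|\le r,\qquad|\zeta-1|\ge c.$$

Let $\mathcal G$ be the open set of pairs $(M,u)$ satisfying (10) and (11). With $\theta=h\log d$, define

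$$|x|_M=\|Mx\|+\theta\|x\|,\qquad V(M,x)=\max_{0\le j\le m}s^{-j}|A^jx|_M.$$

Since $h/\theta\to0$ and $mh\to0$, the binomial expansion of $(\tilde A-\eta hI)^j$ gives, uniformly,

$$V(M',x)=(1+o(1))V(\tilde M,x),\qquad|x|_{M'}\le(1+o(1))|x|_M.\tag{14}$$

**Lemma 6.** Fix any $M$ and $x\ne0$. Outside a set of $u$ of probability $O(\log^{-4}d)$, the condition $(M,u)\in\mathcal G$ implies:

(i) $V(M',x)\ge(1-o(1))V(M,x)$.

(ii) If $\|Mx\|\ge h\|x\|/\log d$, then $V(M',A'x)\ge sV(M',x)$.

All estimates are uniform in $M$ and $x$.

*Proof.* Here $\lesssim$ hides constants and powers of $\log d$. Put

$$V=V(M,x),\qquad v_j=MA^jx,\qquad b_j=\gamma u^\top v_j,\qquad y=\sum_{j<m}\zeta^{-j-1}v_j.$$

Let $j_*$ attain the maximum in $V$. Let $\xi_1,\xi_2$ be unit vectors along $v_{j_*}$ and $A^{j_*}x$, chosen arbitrarily if these vanish. Put $\xi=M^\top\xi_1+\theta\xi_2$.

The vectors $v_j$, $\xi_1$, $(A^j)^\top\xi$ ($j\le m$) and $y$ do not depend on $u$. Outside a set of probability $O(\log^{-4}d)$, each such vector $v$ satisfies $|u^\top v|\le d^{-1/2}\|v\|\log d$, and also

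$$|u^\top y|\ge d^{-1/2}\|y\|\log^{-4}d.\tag{15}$$

(i) Let $e_j=\tilde A^jx-A^jx$. Since $\tilde A-A=\eta\gamma uu^\top M$,

$$e_j=\eta\sum_{i<j}b_i\tilde A^{j-1-i}u.$$

We have $|b_i|\lesssim d^{-1/2}s^iV$. Thus (12) gives $\|e_j\|\lesssim d^{-1/2}r^jV$.

The identity $\tilde A^n=A^n+\sum_{i<n}A^i(\tilde A-A)\tilde A^{n-1-i}$ gives $|\xi^\top\tilde A^nu|\lesssim d^{-1/2}r^n$ for $n\le m$. Therefore $|\xi^\top e_j|\lesssim d^{-1}r^jV$. For $j=j_*$,

$$|\tilde A^jx|_{\tilde M}\ge s^jV+\xi^\top e_j-\gamma(\xi_1^\top u)\,u^\top(v_j+Me_j).$$

Both error terms are $\lesssim d^{-1}r^jV\lesssim d^{-1/4}s^jV$ in absolute value. Now use (14).

(ii) It suffices to show $V(M',x)>|x|_{M'}$, because the maximum in $V(M',x)$ is then attained at some $j\ge1$.

Suppose this fails, and normalize $|x|_M=1$. By (i) and (14), both $V(M,x)$ and $V(\tilde M,x)$ are at most 2. The hypothesis gives $\|v_0\|\gtrsim1$. Since $(\zeta-A)y=v_0-\zeta^{-m}v_m$ and $\|v_m\|\le2s^m$, we obtain $\|y\|\gtrsim1$.

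Put $f_j=\tilde M\tilde A^jx-v_j=\tilde Me_j-b_ju$. Then

$$f_0=-b_0u,\qquad f_{j+1}=\tilde Af_j+(b_j-b_{j+1})u.$$

Also $\|f_j\|\lesssim d^{-1/2}r^j$ and $\|f_m\|\le4s^m$. For $f=\sum_{j<m}\zeta^{-j-1}f_j$, telescoping gives

$$(\zeta-\tilde A)f=(1-\zeta)\gamma(u^\top y)u-\zeta^{-m}(f_m+b_mu).$$

By (13), $\|f\|\lesssim d^{-1/2+\kappa/8}$, and the last term has norm $\lesssim d^{-3/4+\kappa/8}$.

Write $\zeta-\tilde A=-\eta\tilde Y$, where $\tilde Y=z_d-\tilde M$. Multiply the identity by $(\tilde Y\tilde Y^*+d^{-\kappa})^{-1/2}$. This matrix has norm at most $d^{\kappa/2}$, and its product with $\tilde Y$ has norm at most one. By (10) and (15),

$$d^{-1/2+\kappa/4}\lesssim d^{-1/2+\kappa/8}+d^{-3/4+5\kappa/8}.$$

Since $\kappa<\frac12$, this is false for large $d$. ∎

Return to the actual run, and let $V_k=V(M_{k\tau},x^k)$. Each of the $\tau$ updates in iteration $k$ falls under Lemma 6 with $x=x^{k-1}$.

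Call the iteration *bad* if one of these updates lies outside $\mathcal G$ or in the exceptional set of the lemma. By Lemma 2(d) and the martingale law of large numbers, bad iterations have upper density $O(\log^{-4}d)$, almost surely.

Call the iteration *flat* if

$$\|M_{k\tau-1}\|<L\qquad\text{and}\qquad\|M_{k\tau-1}x^{k-1}\|<h\|x^{k-1}\|/\log d.$$

If it is neither bad nor flat, Lemma 6 gives $V_k\ge(s-o(1))V_{k-1}$. It remains to bound the losses in the other two cases.

*Flat iterations.* Normalize $x=x^{k-1}$ to unit length, and write $M'=M_{k\tau}$. Then $\|M'x\|\le2h=o(\theta)$, so $|A'x|_{M'}\ge(1-o(1))|x|_{M'}$. If the iteration is not bad, Lemma 6(i) therefore gives

$$V_k\ge(\min(s,1)-o(1))V_{k-1}.$$

Fix $\ell$. Conditionally on the past at time $k\tau-1$, with probability $1-o(1)$ the next $\ell\tau$ samples satisfy $|u^\top x|\le d^{-1/4}$. On that event, induction in (2) gives, for $n\le\ell\tau$ and $j\le\ell$,

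$$M_{k\tau-1+n}x=nhx+o(h),\qquad x^{k-1+j}=\alpha_jx+o(h),\qquad\alpha_j=1+O(h).$$

Thus $\|M_{(k+j)\tau-1}x^{k-1+j}\|=(j\tau+o(1))h$, and none of the next $\ell$ iterations is flat. Apply the martingale law of large numbers along residue classes modulo $\ell$. Flat iterations then have upper density at most $1/\ell+o(1)$.

*Bad iterations.* For any $M$ and unit $x$, write

$$A'x=q+\eta\gamma(u^\top v)u,\qquad v=Mx,\qquad q=(1-\eta h)x-\eta v.$$

Choose unit vectors $\xi\perp q$ and $\xi'$ along $v$. The distance from $q$ to the line $\mathbb Ru$ gives $\|A'x\|\ge\|q\||u^\top\xi|$. Also $\eta\gamma|u^\top v|\le\|A'x\|+\|q\|$, and $\|q\|+\eta\|v\|\ge\frac12$ for large $d$. Together these imply

$$\|A'x\|\ge\tfrac\gamma6|u^\top\xi||u^\top\xi'|.$$

Hence $x^k\ne0$ almost surely, and $\lambda_k=\log^+(\|x^{k-1}\|/\|x^k\|)$ has conditional fourth moment $O(\log^4d)$. The long-run average of $\lambda_k^2$ is therefore $O(\log^2d)$.

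The definition of $V$ gives

$$\theta\|x\|\le V(M,x)\le\big(C(2+\|M\|)\big)^{m+1}\|x\|.\tag{16}$$

Consequently,

$$\log(V_{k-1}/V_k)\le\lambda_k+C\log d\,\log(2+\|M_{(k-1)\tau}\|).$$

By Cauchy–Schwarz and Lemma 2(d), the average loss from bad iterations is $O(\log^{-2}d\cdot\log d)=o(1)$.

Combining the three cases, almost surely

$$\liminf_k\tfrac1k\log V_k\ge\log s-C/\ell-o(1).$$

By (16) and Lemma 2(d), $\log V_k-\log\|x^k\|=o(k)$ for fixed $d$. Choose $s$ close to $\rho$, then $\ell$ large, and then $d$ large. This proves Theorem 1. ∎

### D. Remaining proofs

*Proof of Lemma 1.* Summing the geometric series gives $\mathbb EM=I$. Moreover,

$$M'-I=(I-\gamma uu^\top)(M-I)-(\gamma uu^\top-hI).$$

For a unit vector $v$, let $q=\mathbb E\|(M-I)v\|^2$. The cross term has mean zero, so stationarity gives

$$q=\Big(1-\frac{\gamma(2-\gamma)}d\Big)q+\frac{\gamma^2}d\Big(1-\frac1d\Big).$$

Thus $q=\gamma(1-1/d)/(2-\gamma)$. Since $\mathbb E\|Av\|^2=(1-\eta)^2+\eta^2q$, independence finishes the proof. ∎

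*Proof of Theorem 2.* We have $(e^w-1)/w=\int_0^1e^{tw}dt$, and the real flow preserves order. Hence $\psi$ is increasing on $(0,\infty)$, where

$$\frac1{2-\gamma}<\psi(w)\le\frac1{2-\gamma}\Big(\frac{e^w-1}w\Big)^2.$$

Consequently,

$$\underline w:=\log\big(1+\sqrt{\gamma(2-\gamma)}\big)\le w_+<\sqrt{\gamma(2-\gamma)}\le1.\tag{17}$$

Now let $w=x+iy$ with $|w|\le1$. Under the flow of Definition 1, $\frac d{ds}|w|=-|w|e^x\cos y$. The unit disc is therefore invariant and lies in $\mathcal B$. In this disc,

$$y\sin y\ge\sin^2y\ge1-\cos y\ge x(1-\cos y),$$

so $\dot x=-e^x(x\cos y+y\sin y)\le-xe^x$.

By comparison, $\operatorname{Re}w_s$ is at most the real solution started from $|w|$. Since $|(e^w-1)/w|\le\int_0^1e^{tx}dt$, it follows that $\psi(w)\le\psi(|w|)$. By Lemma 4, $Z$ therefore maps $\{0<|w|<w_+\}$ into $\Omega$.

The image is an open neighborhood of infinity whose boundary lies in $Z(\{|w|=w_+\})$. The series

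$$Z(w)-1=\frac\gamma w+\frac w2+\frac{w^2}6+\cdots$$

has nonnegative coefficients. Hence $\Omega$ contains $\{|z-1|>Z(w_+)-1\}$. As $Z(w_+)\in\Gamma_\gamma$, the formula for $\rho(\gamma,1)$ follows.

For monotonicity, put $w=\gamma a$. The equation for $a_+=w_+/\gamma$ is $\gamma a^2\psi(\gamma a)=1$. Its left side is continuous and strictly increasing in both $a$ and $\gamma$, so $a_+$ is continuous and decreasing in $\gamma$. The function

$$Z(\gamma a)=\frac1a+\frac{e^{\gamma a}-1}{\gamma a}$$

is strictly increasing in $\gamma$. It is decreasing in $a$ on $(0,a_+]$, because it is injective on $(0,a_+)$ by Lemma 4 and tends to infinity at zero. Thus $Z(w_+)$ is continuous and strictly increasing in $\gamma$.

At $\gamma=0.37$, (17) gives

$$Z(w_+)\le Z(\underline w)=\frac{0.37+\sqrt{0.6031}}{\log(1+\sqrt{0.6031})}<1.996.$$

At $\gamma=2\log2-1$, we have $e^w-1+\gamma\ge2w$ for all real $w$, so $Z(w_+)\ge2$. This locates $\gamma_c$.

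Finally, (17) gives $w_+\sim\sqrt{2\gamma}$ as $\gamma\to0$. Hence $Z(w_+)-1\sim\gamma/w_++w_+/2\sim\sqrt{2\gamma}$. ∎

*Proof of Theorem 3.* The negative half-line is an orbit in $\mathcal B$. By Lemma 4 with $\gamma=1$, there is $w_0<0$ such that $w_0^2\psi(w_0)>1$. By continuity, we can choose $\gamma_*<1$ so that, for all $\gamma\in[\gamma_*,1]$,

$$w_0^2\psi(w_0)>\gamma\qquad\text{and}\qquad1-\gamma\le\tfrac12e^{w_0}.$$

For each such $\gamma$, the equation $w^2\psi(w)=\gamma$ has a solution in $(w_0,0)$. It gives a point of $\Gamma_\gamma$ with

$$Z(w)=\frac{e^w-(1-\gamma)}w\le-\frac{e^{w_0}}{2|w_0|}=:-b.$$

Therefore $\rho(\gamma,\eta)\ge1+b\eta$, and Theorem 1 gives the divergence. ∎
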